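# Over-Dimensioning versus Scheduling in Resource Pools: A Convex Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balanced fairness shares a pool of servers without priorities and without knowing job sizes. We ask how much extra capacity makes up for this simplicity. Consider any assignment graph, Poisson arrivals, perfect parallel processing, and any job size distributions with finite means. We prove that balanced fairness, with capacities multiplied by $s>1$, has an overall mean response time at most $1/(s-1)$ times that of any scheduler on the original capacities, even one that knows the future. The same bound holds for a static random assignment, chosen by a convex program, against any dynamic load balancer. In that setting the constant is optimal. For a fixed assignment graph, we then give two convex programs for choosing the capacities. With budgets multiplied by $e$ and $2.62$ respectively, they do at least as well as the best joint choice of capacities and scheduler.

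*Keywords:* Balanced fairness, dimensioning, load balancing, resource augmentation.

## 1 Introduction

The operator of a computer cluster can reduce response times by scheduling jobs more cleverly or by buying capacity. The choice is difficult when each job can only use some of the servers, for instance those that hold its data. A flexible job may then take a server from a job that has no alternative, and the effect spreads through the pool.

Balanced fairness [2, 3] is the reference policy for such pools. Its stationary distribution is explicit and insensitive to the job size distribution. With exponential sizes, it is also that of First-Come, First-Served (FCFS) scheduling with redundant requests or parallel processing [4, 5]. Bonald, Comte and Mathieu [1] gave a recursion for the probability $\psi$ that the pool is empty and for the mean response times. They were motivated by the over-dimensioning that results from a poor understanding of scheduling. Their recursion evaluates a given pool. It does not tell how far balanced fairness is from the best scheduler, or which capacities to buy.

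The answers we know in this model need a special structure or a limit. Priority to the least flexible jobs is optimal in nested pools with exponential sizes [6]. A fixed pool with a single global bottleneck behaves like one server in heavy traffic [7]. Static assignments have been compared for four servers and in light traffic [8]. Kleinrock's square-root rule [9] dimensions isolated queues.

In this paper, we treat every assignment graph and every load. We assume Poisson arrivals and perfect parallel processing, and response times are averaged over all jobs. Our contributions are the following.

- **Scheduling.** With capacities multiplied by $s>1$, balanced fairness is within a factor $1/(s-1)$ of any scheduler (Theorem 1). Doubling the capacities is therefore worth at least as much as any change of scheduler. For FCFS with i.i.d. exponential sizes, we bound all moments and the tail (Theorem 2).
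- **Load balancing.** The static assignment that maximizes $\psi$ has the same guarantee on the mean against dynamic load balancers (Theorem 3). Here the factor $1/(s-1)$ is optimal for every $s$.
- **Dimensioning.** For a fixed assignment graph, maximizing $\psi$ under $r>1$ times the budget is within a factor $r/(r-1)$ of any capacities and scheduler, and within a factor $1$ if $r\ge e$ (Theorem 4). The order $1/(r-1)$ is optimal as $r\to1$. An explicit cone program achieves $r/(r-1)^2$ (Theorem 5).

Comparisons with extra capacity go back to Kalyanasundaram and Pruhs [10]. Our factor 2 parallels the theorem of Roughgarden and Tardos [11] on selfish routing, which compares static flows. The closest scheduling results concern adversarial arrivals. Proportional fairness is constant-competitive in a class of systems that includes resource pools, given a speed greater than $e$ [12]. Speeds close to 1 suffice for specially designed algorithms when jobs use one server at a time [13] or have known sizes [14]. We need Poisson arrivals, and obtain explicit constants for balanced fairness at every speed $s>1$. Some assumption on arrivals is necessary: with adversarial arrivals and $s<2$, balanced fairness has an unbounded ratio even on one server [10].

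Section 2 presents the model. Scheduling, load balancing and dimensioning are treated in Sections 3, 4 and 5. Section 6 concludes.

## 2 Resource pool

### 2.1 Model

We follow [1]. There is a finite set $\mathcal K$ of servers and a finite set $\mathcal I$ of job classes. Server $k$ has capacity $\mu_k\ge0$, and $M(\mathcal L)=\sum_{k\in\mathcal L}\mu_k$. A class-$i$ job can be processed by the servers in $\mathcal K_i$, and the rates it receives from them add up. We write $\mathcal I_k=\{i:k\in\mathcal K_i\}$.

The classes arrive as independent Poisson processes. Sizes are i.i.d. within each class and have finite mean. We denote by $\lambda_i$ the traffic intensity of class $i$, that is, the work it brings per unit of time. Classes with $M(\mathcal K_i)=0$ can carry no traffic and are ignored.

### 2.2 Balanced fairness

For a finite sequence of classes $c=(c_1,\dots,c_n)$, let $M_j=M(\mathcal K_{c_1}\cup\dots\cup\mathcal K_{c_j})$ and
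$$
\pi(c)=\psi\prod_{j=1}^n\frac{\lambda_{c_j}}{M_j},\qquad
\frac1{\psi}=\sum_c\prod_{j=1}^n\frac{\lambda_{c_j}}{M_j}. \tag{1}
$$
We use the following facts, recalled in [1, Section 2].

The pair $(\lambda,\mu)$ is *stable* if $\sum_{i\in\mathcal A}\lambda_i<M(\bigcup_{i\in\mathcal A}\mathcal K_i)$ for every nonempty set $\mathcal A$ of classes with positive traffic. The sum in (1) is finite exactly in this case. Otherwise we set $\psi=0$.

In a stable pool under balanced fairness, the stationary numbers of jobs of each class are distributed as the class counts of a sequence drawn from $\pi$. We denote their means by $L_i$ and the total by $L=L(\lambda,\mu)$.

The same distribution is obtained with the *sequential implementation*. There, sizes are exponential with unit mean and each server works on the oldest job it can process.

### 2.3 Competing policies

A *policy* is any way of allocating the capacities over time to compatible jobs that are present. It may preempt, idle, and use all sizes and future arrivals. We only require that time averages exist and that work is served at the long-run rate at which it arrives.

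Let $L_i^*$ be the time-average number of class-$i$ jobs under the policy, and let $L^*=\sum_iL_i^*$, assumed finite. By Little's law, $L/L^*$ is the ratio of the overall mean response times.

A *profile* for $(\lambda,\mu)$ consists of nonnegative numbers $w_i$ and $f_{ik}$, $k\in\mathcal K_i$, such that
$$
\sum_{k\in\mathcal K_i}f_{ik}=\lambda_i,\qquad
\sum_{i\in\mathcal I_k}f_{ik}\le\mu_k,\qquad
f_{ik}\le w_i\mu_k. \tag{2}
$$
We write $|w|=\sum_iw_i$.

**Proposition 1.** *Every policy defines a profile with $w_i=L_i^*$. If $(\lambda,\mu)$ has a profile, then $(\lambda,s\mu)$ is stable for all $s>1$.*

*Proof.* Let $f_{ik}$ be the average rate given by server $k$ to class $i$. The first two conditions are immediate. The instantaneous rate is at most $\mu_k$ and vanishes when class $i$ has no job, which gives the third.

For any profile, summing over $i\in\mathcal A$ gives $\sum_{i\in\mathcal A}\lambda_i\le M(\bigcup_{i\in\mathcal A}\mathcal K_i)$. If the left-hand side is positive, the inequality becomes strict when $\mu$ is multiplied by $s$. ∎

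## 3 Scheduling

### 3.1 Ages and thresholds

We attach a random price to each server by enlarging the state. Fix a stable pair $(\lambda,\mu)$ and draw $c$ from $\pi$. Given $c$, let $g_1,\dots,g_n$ be independent exponential variables with rates $M_1,\dots,M_n$. Call $a_j=g_j+\dots+g_n$ the *age* of job $j$, and set $a_{n+1}=0$. Define
$$
\sigma_k=\max\{a_j:c_j\in\mathcal I_k\},\qquad
t_k=\sigma_k+\frac{E_k}{\mu_k},\qquad
m_i=\min_{k\in\mathcal K_i}t_k .
$$
Here $\max\emptyset=0$, the $E_k$ are further independent unit exponential variables, and $t_k=\infty$ if $\mu_k=0$. We call $\sigma_k$ the *price* and $t_k$ the *threshold* of server $k$. These variables are auxiliary, so no assumption on job sizes is involved.

**Proposition 2.** *Given $t$, the ages of the jobs of the different classes form independent Poisson processes, with rate $\lambda_i$ on $(0,m_i)$ for class $i$. In particular $L_i=\lambda_i\mathbb E m_i$. Moreover, let $h\ge0$ be locally integrable and $H(x)=\int_0^xh$. Then*
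$$
\sum_k\mu_k\,\mathbb EH(\sigma_k)=\sum_i\lambda_i\,\mathbb EH(m_i), \tag{3}
$$
$$
\sum_{k\in\mathcal K_i}\mu_k\,\mathbb E\big(H(m_i)-H(\sigma_k)\big)_+=\mathbb Eh(m_i),\qquad i\in\mathcal I. \tag{4}
$$

*Proof.* For $a_{j+1}<v<a_j$, the servers with $\sigma_k>v$ have total capacity $M_j$. Hence
$$
\sum_k\mu_kH(\sigma_k)=\sum_{j=1}^nM_j\big(H(a_j)-H(a_{j+1})\big). \tag{5}
$$
In particular $\mu\cdot\sigma=\sum_jM_jg_j$. By (1), the density of $(c,a)$ on $\{a_1>\dots>a_n>0\}$ is therefore
$$
\psi\,e^{-\mu\cdot\sigma}\prod_j\lambda_{c_j}. \tag{6}
$$
We have $t_k>\sigma_k$ for all $k$ if and only if $a_j<m_{c_j}$ for all $j$. The density of $(c,a,t)$ is thus
$$
\psi\prod_{k:\mu_k>0}\mu_ke^{-\mu_kt_k}\ \prod_j\lambda_{c_j}1_{\{a_j<m_{c_j}\}}.
$$
For fixed $t$, the last product is the unnormalized density of the announced Poisson processes, and its total mass is $e^{\lambda\cdot m}$. This proves the first claim, and shows that $t$ has density
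$$
\psi\,e^{\lambda\cdot m}\prod_{k:\mu_k>0}\mu_ke^{-\mu_kt_k}. \tag{7}
$$

If $g$ is exponential with rate $M$, then $M\,\mathbb E[H(x+g)-H(x)]=\mathbb Eh(x+g)$. The mean of (5) is therefore $\mathbb E\sum_jh(a_j)$. By the Poisson property, this equals $\sum_i\lambda_i\mathbb EH(m_i)$, which proves (3).

Finally, $\mathbb P(m_i>v\mid\sigma)=\exp(-\sum_{k\in\mathcal K_i}\mu_k(v-\sigma_k)_+)$. The conditional density of $m_i$ is then
$$
\sum_{k\in\mathcal K_i}\mu_k\,\mathbb P(\sigma_k<v<m_i\mid\sigma).
$$
Integrating $h$ against it gives (4). ∎

Integrals of the form (7), and their expansion over chains of subsets, also appear in Panzer's work on the Hepp bound [15]. We use the prices in the manner of dual fitting [16].

### 3.2 Mean response time

**Proposition 3.** *Let $(\lambda,s\mu)$ be stable, with $s>0$, and construct $\sigma$ and $m$ for this pair. Let $(f,w)$ be a profile for $(\lambda^*,\mu)$, where $\lambda^*$ may differ from $\lambda$. Then, with $h$ and $H$ as above,*
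$$
s\sum_i\lambda_i^*\,\mathbb EH(m_i)\le\sum_i\lambda_i\,\mathbb EH(m_i)+\sum_iw_i\,\mathbb Eh(m_i). \tag{8}
$$

*Proof.* Multiply the inequality $H(m_i)\le H(\sigma_k)+(H(m_i)-H(\sigma_k))_+$ by $sf_{ik}$, and sum over $i$ and $k\in\mathcal K_i$. The three conditions in (2) give
$$
s\sum_i\lambda_i^*H(m_i)\le\sum_ks\mu_kH(\sigma_k)+\sum_iw_i\sum_{k\in\mathcal K_i}s\mu_k\big(H(m_i)-H(\sigma_k)\big)_+ .
$$
Take expectations and apply (3) and (4) with capacities $s\mu$. ∎

**Theorem 1.** *For any assignment graph, any profile $(f,w)$ for $(\lambda,\mu)$ and any $s>1$, we have $L(\lambda,s\mu)\le|w|/(s-1)$. In particular, every policy with capacities $\mu$ satisfies*
$$
L(\lambda,s\mu)\le\frac{L^*}{s-1}.
$$

*Proof.* The pair $(\lambda,s\mu)$ is stable by Proposition 1. It remains stable when $\lambda$ is multiplied by a number slightly above 1. By (1), the number of jobs then has an exponential moment, so $L$ is finite. With $\lambda^*=\lambda$ and $h=1$, inequality (8) reads $sL\le L+|w|$. ∎

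We now give some consequences and an extension.

**Bounds for any graph.** Let $G(\lambda,\mu)$ be the minimum of $|w|$ under (2), or $\infty$ if there is no profile. This is a linear program of the size of the assignment graph. Balanced fairness is itself a policy, and $G(\lambda,\mu/s)=G(s\lambda,\mu)$. Every stable pool thus satisfies
$$
G(\lambda,\mu)\le L(\lambda,\mu)\le\inf_{s>1}\frac{G(s\lambda,\mu)}{s-1}. \tag{9}
$$

**A closed form.** Suppose that $\hat\rho=\max_k\sum_{i\in\mathcal I_k}\lambda_i/M(\mathcal K_i)$ is less than 1. Then
$$
f_{ik}=\frac{\lambda_i\mu_k}{M(\mathcal K_i)},\qquad w_i=\frac{\lambda_i}{\hat\rho M(\mathcal K_i)} \tag{10}
$$
is a profile for $(\lambda,\hat\rho\mu)$. Taking $s=1/\hat\rho$ gives
$$
L\le\frac1{1-\hat\rho}\sum_i\frac{\lambda_i}{M(\mathcal K_i)} .
$$
The sum is the value that $L$ would take if jobs never interfered.

**Other capacity sets.** Let $\nu$ be a nondecreasing submodular function on sets of classes, with $\nu(\emptyset)=0$ and $\nu(\{i\})>0$. Its *polymatroid* is the set of rate vectors $\phi\ge0$ with $\sum_{i\in\mathcal A}\phi_i\le\nu(\mathcal A)$ for all $\mathcal A$. Balanced fairness on this set is again described by (1), with $M_j=\nu(\{c_1,\dots,c_j\})$ [3, 5].

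**Proposition 4.** *For $s>1$, balanced fairness on the polymatroid of $s\nu$ satisfies $L\le L^*/(s-1)$ for every policy on the polymatroid of $\nu$.*

*Proof.* Stability and $L<\infty$ follow as before. Construct the ages for $s\nu$, and let $\mathcal A_v$ be the set of classes that have a job older than $v$. In (6), $\mu\cdot\sigma$ becomes $\int_0^\infty s\nu(\mathcal A_v)\,dv=\sum_jM_jg_j$, whose mean is $L$. Put
$$
b_i(v)=s\nu(\mathcal A_v\cup\{i\})-s\nu(\mathcal A_v),\qquad S_i(v)=e^{-\int_0^vb_i}.
$$
Inserting a class-$i$ job of age $v$ multiplies the density by $\lambda_iS_i(v)$. Hence $L_i=\lambda_i\mathbb E\int_0^\infty S_i$.

Let $\phi$ be a vector in the polymatroid of $\nu$ with support $\mathcal B$. By submodularity, every $\mathcal B'\subset\mathcal B$ satisfies
$$
s\sum_{i\in\mathcal B'}\phi_i\le s\nu(\mathcal A_v)+\sum_{i\in\mathcal B'}b_i(v).
$$
Take $\mathcal B'=\{i\in\mathcal B:S_i(v)>\theta\}$ and integrate over $\theta\in(0,1)$ and $v>0$. Since $\int b_iS_i\le1$, we get
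$$
s\sum_i\phi_i\,\mathbb E\int_0^\infty S_i\le L+|\mathcal B|.
$$
Apply this to the rate vector of the policy at each time, and average over time. This gives $sL\le L+L^*$. ∎

### 3.3 Response time distribution

For the sequential implementation, the comparison extends beyond the mean. A *typical job* has class $i$ with probability proportional to $\lambda_i$.

**Theorem 2.** *Let $(f,w)$ be a profile for $(\lambda,\mu)$, with all $\lambda_i>0$, and let $s>1$. Consider the sequential implementation with capacities $s\mu$. Let $R$ be the response time of a typical job, and let $\tau$ be the value of $w_i/\lambda_i$ for its class. Then, for all $p\ge1$ and $v\ge0$,*
$$
\|R\|_p\le\frac p{s-1}\,\|\tau\|_p,\qquad
\mathbb P(R>v)\le\exp\Big(-\frac{(s-1)v}{\|\tau\|_\infty}\Big).
$$

*Proof.* Jobs of one class leave in their order of arrival, and no job is affected by later arrivals. The distributional form of Little's law [17] then states that the number $X_i$ of class-$i$ jobs and their response time $R_i$ satisfy
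$$
\mathbb Ez^{X_i}=\mathbb Ee^{-\lambda_i(1-z)R_i},\qquad 0\le z\le1.
$$
By Proposition 2, the same identity holds with $m_i$ in place of $R_i$. Thus $R_i$ and $m_i$ have the same law, and (8) becomes
$$
s\,\mathbb EH(R)\le\mathbb EH(R)+\mathbb E[\tau h(R)].
$$

All moments of $m_i$ are finite, because the number of jobs has an exponential moment. Taking $H(x)=x^p$ and using Hölder's inequality gives
$$
(s-1)\|R\|_p^p\le p\,\|\tau\|_p\|R\|_p^{p-1}.
$$

Now let $h$ range over indicators of bounded intervals. The absolutely continuous function $F(v)=\mathbb P(R>v)$ then satisfies $(s-1)F\le-\|\tau\|_\infty F'$ almost everywhere. Integrating gives the tail bound. ∎

For the profile of a policy, $w_i/\lambda_i$ is the mean response time of class $i$. By Jensen's inequality, $\|\tau\|_p$ is then at most the $p$-norm of the response time under that policy. FCFS with extra capacity is therefore within a factor $p/(s-1)$ of the best policy for each $p$-norm, simultaneously for all $p$.

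**The worst balanced assignment.** Suppose that servers have unit capacity, each class has $d$ servers, and $\sum_{i\in\mathcal I_k}\lambda_i=\rho d$ for every $k$, with $\rho<1$. This covers the homogeneous pools and rings of [1], as well as periodic grids with rectangular assignments. The profile (10) gives
$$
\mathbb P(R>v)\le e^{-d(1-\rho)v}.
$$
Equality holds when the servers are partitioned into groups of $d$, each an M/M/1 queue. The partition is thus the worst such assignment in the stochastic order.

## 4 Load balancing

We now let the assignment be chosen. Jobs have finitely many *types*, with Poisson arrivals and i.i.d. sizes within each type. Each type has a set of allowed classes, for example all sets of $d$ servers that hold its data.

A *static assignment* draws the class of each job independently, with probabilities that depend only on its type. The resulting traffic vectors form a polytope $\mathcal P$.

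A *dynamic policy* may choose the class of each job using any information, change it later, and schedule as in Section 2.3. Let $\lambda_i^*$ be the average rate at which it serves work in class $i$. Then $\lambda^*\in\mathcal P$, and the proof of Proposition 1 gives a profile for $(\lambda^*,\mu)$ with $|w|=L^*$.

### 4.1 Maximizing the probability of an empty system

**Theorem 3.** *Let all capacities be positive and let $s>1$. The function $\log\psi(\cdot,s\mu)$ is concave. If $\lambda$ maximizes it over $\mathcal P$, then every dynamic policy with capacities $\mu$ satisfies*
$$
L(\lambda,s\mu)\le\frac{L^*}{s-1}.
$$

*Proof.* The computation leading to (7) shows, whether or not the pool is stable, that $1/\psi$ is the mean of $e^{\lambda\cdot m}$ under independent exponential thresholds. By Hölder's inequality, it is log-convex in $\lambda$. By Fatou's lemma, it is lower semicontinuous, so a maximizer of $\psi$ exists. This maximizer is stable because $(\lambda^*,s\mu)$ is.

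Construct $m$ for $(\lambda,s\mu)$ and let $Y=(\lambda^*-\lambda)\cdot m$. By (7) and optimality, for $0<\theta\le1$,
$$
\mathbb Ee^{\theta Y}=\frac{\psi(\lambda,s\mu)}{\psi(\lambda+\theta(\lambda^*-\lambda),s\mu)}\in[1,\infty).
$$
As $\theta\downarrow0$, the variable $(e^{\theta Y}-1)/\theta$ decreases to $Y$. Hence $\mathbb EY\ge0$, that is, $\sum_i\lambda_i^*\mathbb Em_i\ge L$. Inequality (8) with $h=1$ now gives $sL\le L+L^*$. ∎

By Theorem 1, the same guarantee is obtained by minimizing $G(\lambda,\mu)$ over $\mathcal P$, which is a linear program.

Concavity sometimes identifies the assignment without any computation. Suppose that servers are identical and jobs may use any $d$ of them. By symmetry, the uniform assignment of [1, Section 4.1] maximizes $\psi$. With doubled capacities, it does at least as well as every way of choosing and scheduling $d$ servers per job.

### 4.2 Optimality of the constant

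**Proposition 5.** *For every $s>1$, the factor $1/(s-1)$ in Theorem 3 cannot be reduced, even with exponential sizes and the best static assignment.*

*Proof.* Take $K$ unit servers and one job type with intensity $K\rho$, where $\rho<1$. Each job must be assigned to a single server. By convexity, every static assignment with capacities $s$ has $L\ge K\rho/(s-\rho)$.

Sending each job to the server with the least remaining work reproduces the M/M/$K$ queue, for which $L^*\le K\rho+\rho/(1-\rho)$. Let $K\to\infty$ and then $\rho\to1$. ∎

## 5 Dimensioning

We return to a fixed assignment graph, with all $\lambda_i>0$, and choose the capacities. The affordable capacity vectors form a compact convex set $\mathcal M\subset\mathbb R_+^{\mathcal K}$. The main example is a budget constraint $\sum_k\kappa_k\mu_k\le B$ with unit costs $\kappa_k>0$. Upper bounds on individual servers and several budgets are also allowed.

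A *competing design* is any $\mu^*\in\mathcal M$ together with any policy for these capacities. Theorem 1 shows that good capacities for balanced fairness exist in $2\mathcal M$, but it does not find them. Indeed, the constraints (2) are not convex when $\mu$ varies. We give two convex programs that do not require knowledge of the competing design.

### 5.1 Maximizing the probability of an empty system

**Theorem 4.** *The function $\log\psi(\lambda,\cdot)$ is concave. Let $r>1$, let $\mu$ maximize this function over $r\mathcal M$, and let $L=L(\lambda,\mu)$. For every competing design, the ratio $x=L/L^*$ satisfies*
$$
\frac{1-e^{-x}}x\ge1-\frac1r. \tag{11}
$$
*In particular $L\le\frac r{r-1}L^*$, and $L\le L^*$ if $r\ge e$.*

*Proof.* By the computation leading to (6), $1/\psi$ is the integral of $e^{-\mu\cdot\sigma}$ against a measure that does not depend on $\mu$. Concavity and the existence of a maximizer follow as in Theorem 3. The maximizer is stable because $(\lambda,r\mu^*)$ is.

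Construct $\sigma$, $t$ and $m$ for $(\lambda,\mu)$. By (6), the optimality argument of Theorem 3 applies to $Y=(\mu-r\mu^*)\cdot\sigma$ and gives $\mathbb EY\ge0$. Since $\mathbb E[\mu\cdot\sigma]=L$ by (3),
$$
\sum_k\mu_k^*\,\mathbb E\sigma_k\le\frac Lr. \tag{12}
$$

We now bound the same sum from below. The event $\sigma_k>v$ means that some class in $\mathcal I_k$ has a job older than $v$. By Proposition 2,
$$
\mathbb E[\sigma_k\mid t]=\int_0^\infty\Big(1-\exp\Big(-\sum_{i\in\mathcal I_k}\lambda_i(m_i-v)_+\Big)\Big)\,dv .
$$
This also holds for servers with $\mu_k=0$.

Let $(f,w)$ be the profile of the competing design. All $w_i$ are positive. Fix $k$ with $\mu_k^*>0$ and put $p_i=f_{ik}/\mu_k^*$, so that $p_i\le w_i$ and $\sum_{i\in\mathcal I_k}p_i\le1$. The function $1-e^{-y}$ is increasing, concave and zero at the origin. Using first $\lambda_i\ge p_i\lambda_i/w_i$ and then Jensen's inequality, we see that the integrand is at least
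$$
\sum_{i\in\mathcal I_k}p_i\Big(1-e^{-\lambda_i(m_i-v)_+/w_i}\Big).
$$
Let $\chi(y)=y-1+e^{-y}$. Integrating over $v$ gives
$$
\mu_k^*\,\mathbb E[\sigma_k\mid t]\ge\sum_{i\in\mathcal I_k}\frac{f_{ik}}{\lambda_i}\,w_i\,\chi\Big(\frac{\lambda_im_i}{w_i}\Big).
$$
Both sides vanish if $\mu_k^*=0$. Sum over $k$, use $\sum_kf_{ik}=\lambda_i$, and take expectations. Since $\chi$ is convex and $|w|=L^*$,
$$
\sum_k\mu_k^*\,\mathbb E\sigma_k\ge\sum_iw_i\,\mathbb E\chi\Big(\frac{\lambda_im_i}{w_i}\Big)\ge L^*\chi\Big(\frac L{L^*}\Big).
$$

Together with (12), this gives $\chi(x)\le x/r$, which is (11). The left-hand side of (11) is at most $1/x$, is strictly decreasing, and equals $1-1/e$ at $x=1$. The last two claims follow. ∎

The objective is the quantity computed by the recursion of [1]. One evaluation takes polynomial time for nested, line and ring pools, and exponential time in the worst case.

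### 5.2 An explicit program

The next program has the size of the assignment graph:
$$
\begin{aligned}
\text{minimize}\quad&Q=\sum_i\sum_{k\in\mathcal K_i}\frac{f_{ik}^2}{\lambda_i\mu_k}\\
\text{subject to}\quad&\mu\in\mathcal M,\quad f\ge0,\quad\sum_{k\in\mathcal K_i}f_{ik}=\lambda_i,\quad\sum_{i\in\mathcal I_k}f_{ik}\le\mu_k,
\end{aligned}\tag{13}
$$
with the convention $0/0=0$. It is jointly convex in $(\mu,f)$, and it is a second-order cone program when $\mathcal M$ is a polytope. The relaxation is in the spirit of Skutella's [18], and the truncation in the proof is a form of filtering [19].

**Theorem 5.** *Let $(\mu,f)$ solve (13) and let $r>1$. Every competing design satisfies*
$$
L(\lambda,r\mu)\le\frac r{(r-1)^2}\,L^*.
$$
*In particular $L(\lambda,r\mu)\le L^*$ if $r\ge(3+\sqrt5)/2\approx2.618$.*

*Proof.* The capacities $\mu^*$ and flows $f^*$ of a competing design are feasible for (13). Since $f_{ik}^*\le L_i^*\mu_k^*$, their objective value is at most $L^*$. The optimal value thus satisfies $Q\le L^*$.

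We turn the solution into a profile for $(\lambda,\alpha\mu)$, where $1<\alpha<r$. Let
$$
q_i=\sum_{k\in\mathcal K_i}\frac{f_{ik}^2}{\lambda_i\mu_k},\qquad
w_i=\frac{\alpha q_i}{4(\alpha-1)},\qquad
f'_{ik}=\alpha\min(f_{ik},w_i\mu_k).
$$
Then $\sum_if'_{ik}\le\alpha\mu_k$ and $f'_{ik}\le w_i\alpha\mu_k$. The inequality $\min(x,y)\ge x-x^2/(4y)$ gives
$$
\sum_kf'_{ik}\ge\alpha\lambda_i\Big(1-\frac{q_i}{4w_i}\Big)=\lambda_i .
$$
After reducing $f'$ if necessary, $(f',w)$ is a profile. Theorem 1 with $s=r/\alpha$ yields
$$
L(\lambda,r\mu)\le\frac{\alpha^2Q}{4(\alpha-1)(r-\alpha)} .
$$
The choice $\alpha=2r/(r+1)$ gives the result. ∎

Table 1 compares the guarantees. The bound for maximizing $\psi$ is better when the extra budget is small, while the bound for (13) reaches 1 first.

| Budget factor $r$ | 1.1 | 1.5 | 2 | $e$ |
|---|---|---|---|---|
| Scaling the competing capacities (Theorem 1) | 10 | 2 | 1 | 0.59 |
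| Maximizing $\psi$ (Theorem 4) | 11 | 2.83 | 1.60 | 1 |
| Program (13) (Theorem 5) | 110 | 6 | 2 | 0.93 |

*Table 1: Upper bounds on $L/L^*$, valid for every assignment graph.*

### 5.3 Necessity of extra capacity

No dimensioning rule can improve the order of Theorem 4 as $r\to1$.

**Proposition 6.** *Let $r>1$ and $\gamma<1/(4r(r-1))$. There are a pool with i.i.d. exponential sizes, a single budget $B$ and a competing design such that every stable capacity vector of cost at most $rB$ has $L\ge\gamma L^*$.*

*Proof.* Let $\xi,\delta>0$, and put
$$
b=\frac{r-1}r,\qquad B=1+\xi+b,\qquad A=rB-1.
$$
There are servers and classes $0,1,\dots,n$, with $n>A/\delta$. Class 0 has intensity 1 and uses server 0. Each class $i\ge1$ has intensity $A/n$ and uses servers 0 and $i$. Capacity costs 1 at server 0 and $b/(n\delta)$ elsewhere.

The competing design has $\mu_0^*=1+\xi$ and $\mu_i^*=\delta$, which costs $B$. It serves each class $i$ at server $i$ only, so that
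$$
L^*=\frac1\xi+\frac A{\delta-A/n}.
$$

Consider balanced fairness with stable capacities $\mu$ of cost at most $rB$, and let $\bar\mu$ be the average of $\mu_1,\dots,\mu_n$. The budget gives
$$
\mu_0+\frac{b\bar\mu}\delta\le1+A,
$$
and stability then forces $\bar\mu>0$. Since $m_i\le t_0=m_0$, Proposition 2 gives $L_i\le AL_0/n$ for $i\ge1$. Server $i$ is busy with probability at most $L_i$. All work is served, so
$$
1+A\le\mu_0+\sum_{i\ge1}\mu_iL_i\le\mu_0+A\bar\mu L_0 .
$$
The last two displays give $L\ge L_0\ge b/(A\delta)$.

Let $n\to\infty$, then $\delta\to0$, then $\xi\to0$. The resulting lower bound on $L/L^*$ tends to $b/A^2$ with $A=2(r-1)$, which equals $1/(4r(r-1))$. ∎

The vector $r\mu^*$ is among those covered. Hence the order $1/(s-1)$ in Theorem 1 is also optimal as $s\to1$, and without extra capacity the ratio is unbounded. In this example, flexible jobs crowd the only server available to class 0.

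## 6 Conclusion

We have shown that, with Poisson arrivals and perfect parallel processing, doubling the capacities makes the overall mean response time of balanced fairness at most that of any scheduler, on any assignment graph. With a suitable static assignment, it also makes up for any dynamic load balancing, and there the factor 2 is exact. The probability that the pool is empty serves as a design objective. It is log-concave in the traffic and, separately, in the capacities, and maximizing it in either variable carries a guarantee that does not depend on the size of the pool.

Some questions remain. For a fixed assignment graph, with the same Poisson traffic on both sides, we have determined the worst ratio only up to a constant factor as $s\to1$. We do not know whether the budget factors $e$ and $2.62$ can be lowered to 2 by an efficient algorithm. Finally, our guarantees concern the population of jobs as a whole, and we have not treated separate targets for each class.
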